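# Weak Learners Determine the Lethal Dose of Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lethal Dose Conjecture of Wang, Levine and Feizi predicts how many poisoned samples a task can tolerate from how many clean samples it needs. Its authors verified bounds of this form in three examples. We prove a two-sided law for a general class of tasks by replacing the accurate learner in the conjecture with a weak one. Let $n(\gamma)$ be the number of clean samples needed for advantage $\gamma$ over guessing. For convex binary tasks, tolerating $m$ poisoned samples takes $\Theta(m^2n(1/(3m)))$ training samples, with universal constants. We determine the dependence on confidence as well. Deep Partition Aggregation (DPA) with a weak base learner attains the bound, and the matching attack needs only removals or only insertions. For arbitrary tasks, a pairwise form of the law holds with a covering term that cannot be improved. Without convexity, the clean learning curve permits every concave profile between the trivial bound and that of DPA. Finally, we obtain the dimension-free rate for Isotropic Gaussian Classification at typical test points.

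## 1 Introduction

Training data often come from sources that the learner does not control. In data poisoning, an adversary exploits this by adding or deleting a few training samples to change the prediction on a chosen input.

Wang, Levine and Feizi [1] proposed that the tolerable amount of poison can be read off from clean learning. Their Lethal Dose Conjecture says that a task needing $n$ clean samples tolerates only $O(N/n)$ poisoned samples out of $N$. This would make DPA [2], a majority vote over disjoint parts of the data, an optimal defense.

The single number $n$ is too coarse for this purpose. Deciding the sign of a coin's bias $\pm\Delta$ takes about $\Delta^{-2}$ samples, yet the majority of $N$ tosses withstands about $N\Delta$ changes. We therefore ask:

- **Which property of clean learning determines the lethal dose, and is DPA optimal?**

Call a task *convex* if, for each label, the plausible distributions with that correct label form a convex set. For these tasks we answer both questions.

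> **Lethal Dose Law (informal).** In a convex binary task, tolerating $m$ poisoned samples takes, up to a universal constant, $m^2$ times the clean data needed for an advantage of order $1/m$. DPA achieves this.

Our contributions are the following.

- We prove the law for every budget and confidence level. It makes the optimality of DPA **unconditional** for convex binary tasks (Theorem 1).
- We prove a pairwise law for **arbitrary tasks** with any number of labels. It is tight at high confidence, and its loss at lower confidence is unavoidable (Theorem 2).
- We show that, for **every** clean learning curve, the bound of DPA is the best guarantee the curve implies. Without convexity, every smaller concave profile above the trivial bound also occurs (Theorem 3).
- We replace the one-sided Gaussian bounds of [1] by matching bounds in the number of classes, the margin, the budget and the confidence (Theorem 4).

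## 2 Related Work

DPA [2] and Finite Aggregation [3] certify a prediction through its voting margin. Rezaei et al. [4] add head-to-head comparisons between labels. The optimality of DPA in [1] is conditional on the conjecture. Hanneke et al. [5] and Chornomaz et al. [6] determine worst-case rates for VC classes under targeted poisoning, averaged over test points. Our bounds concern each task and test point separately.

The closest results concern two *known* distributions. Huber [7] introduced clipped likelihood ratios for robust testing, and Vallinayagam, Pensia and Jog [8] compare sample complexities across contamination models. Canonne et al. [9] characterize private testing by splitting a pair into a total variation part and a Hellinger part. Asi et al. [10] express that answer as a divergence, and privacy is closely tied to robustness [11]. On the clean side, Pensia, Jog and Loh [12] observed that Hellinger distance does not determine weak detection, and Avital et al. [13] characterized weak detection up to constants.

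Thus, for two known distributions at constant confidence, each side of our law can be obtained from earlier work. Our Lemma 1 is a version of the splitting in [9]. To our knowledge, the identification of the two sides, its proof for composite tasks at all confidence levels, and the resulting optimality of DPA are new.

We use the minimax and tournament methods for convex hypotheses of Le Cam and Birgé [14, 15]. Theorem 3 uses Shamir's secret sharing [16] and standard facts about quasi-concave functions from interpolation theory [17].

## 3 Background and Notation

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to universal constants. Logarithms are natural.

**Distances:** $\mathrm{TV}$ is total variation distance, and $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use the standard inequalities $H^2/2\le \mathrm{TV}\le H$ and $H^2\le \mathrm{KL}\le\chi^2$, together with
$$H^2(P^s,Q^s)\le sH^2(P,Q),\qquad \mathrm{TV}(P^s,Q^s)^2\le 1-\big(1-H^2(P,Q)/2\big)^{2s}.$$

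**Task:** Fix a test input $x_0$. A task is a family $(\mathcal P_y)_{y\in Y}$, where $\mathcal P_y$ is the nonempty set of plausible data distributions whose correct label at $x_0$ is $y$. The sample space $\Omega$ is standard Borel, and all distributions have densities with respect to one $\sigma$-finite measure. In abstract constructions, $x_0$ can be regarded as an additional input of probability zero.

Throughout, we assume that some two distributions with different labels have $\mathrm{TV}\le1/2$. This excludes degenerate cases, such as tasks that one sample solves without error.

A task is *convex* if every $\mathcal P_y$ is convex. Examples come from any convex model, such as one defined by smoothness, monotonicity or moment constraints, with a margin condition $p(x_0,y)\ge p(x_0,y')+\Delta$. To study one specific distribution $P$, as in [1], take its label class to be $\{P\}$.

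**Clean Learning:** Let $\mathcal A,\mathcal B$ be sets of distributions. An $s$-sample learner casts a random vote $\pm1$, described by its mean $v:\Omega^s\to[-1,1]$. It has *advantage* $a$ if $\mathbb E_{P^s}v\ge a$ for all $P\in\mathcal A$ and $\mathbb E_{Q^s}v\le-a$ for all $Q\in\mathcal B$. For $0<\gamma\le1/3$, define
$$n(\gamma;\mathcal A,\mathcal B)=\inf\{s\gamma/a:\ \text{some $s$-sample learner has advantage } a\ge\gamma\}.$$
This is an expected sample size: run the learner with probability $\gamma/a$ and guess otherwise. Note that $n(\gamma)/\gamma$ is nondecreasing.

For a binary task, the *learning curve* $n(\gamma)$ is this quantity for its two label classes. Within a factor of three, $n(1/3)$ is the usual sample complexity for accuracy $2/3$. For any task, $n_2(\gamma)$ is the supremum of $n(\gamma;\{P\},\{Q\})$ over pairs with different labels.

**Poisoned Learning:** Training sets are multisets. An attack of size $m$ is a randomized map that makes at most $m$ insertions and removals in total. It may depend on the learner, the distribution and the clean training set. Let $N^*(m,\delta)$ be the least $N$ for which some learner, given $N$ i.i.d. samples so attacked, errs with probability at most $\delta$ for every plausible distribution and every attack.

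The budget in [1] is an expectation. Our attacks also satisfy that constraint. By Markov's inequality, our defenses err with probability at most $\delta+\eta$ against attacks of expected size $\eta m$.

## 4 Lethal Dose Law

### 4.1 The Law

From now on, $m\ge0$ is an integer, $0<\delta\le1/3$ and $L=\log(1/\delta)$. For $\ell\ge1$, put
$$\gamma(m,\ell)=\frac{\ell}{3(m+\ell)}.$$

> **Theorem 1 (Lethal Dose Law).** For every convex binary task, with $\gamma=\gamma(m,L)$,
> $$N^*(m,\delta)\asymp \frac{L\,n(\gamma)}{\gamma^2}.$$
> In particular, for $m\ge1$,
> $$N^*(m,1/3)\asymp m^2\,n\!\left(\frac1{3m}\right).$$
> DPA with random partitions attains the upper bound. The lower bound holds even if attacks may only remove samples, and even if they may only insert samples.

**Intuitively**, $m^2$ votes of advantage $1/m$ have an expected margin of $m$. This is just enough to overcome both their random fluctuation and $m$ corrupted votes. The theorem says that no other use of the data does better by more than a constant.

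For example, in a range where $n(\gamma)\asymp n_0\gamma^\alpha$ with $1\le\alpha<2$, tolerating $m$ poisoned samples costs $n_0m^{2-\alpha}$ samples. The conjecture of [1] corresponds to $\alpha=1$.

### 4.2 Arbitrary Tasks

For any task, define
$$\Lambda(m,\ell)=\frac{\ell\, n_2(\gamma)}{\gamma^2},\qquad\gamma=\gamma(m,\ell).$$

**Definition 1 (Convex Covering Number).** Let $\varepsilon=1/(400\,n_2(1/3))$. The number $M$ is the least size of a collection of labeled convex sets of distributions such that:

- every member of $\mathcal P_y$ lies in a set labeled $y$;
- every member of a set labeled $y$ is within total variation $\varepsilon$ of a member of $\mathcal P_y$.

A convex task with $k$ labels has $M\le k$. In general, $M$ is at most the sum of the $\varepsilon$-covering numbers of the label classes, since total variation balls are convex.

**Theorem 2 (Pairwise Law).** Every task satisfies
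$$\Lambda(m,L)\lesssim N^*(m,\delta)\lesssim\Lambda(m,L+\log M).$$
In particular, $N^*(m,\delta)\asymp\Lambda(m,L)$ whenever $\delta\le1/M$.

The upper bound cannot be improved. For every two-point task and every $k\ge2$, there is a task of $k$ distributions, with the same $n_2$ up to constants, for which $N^*(m,\delta)\asymp\Lambda(m,L+\log k)$ for all $m$ and $\delta$.

The next theorem shows why the learning curve $n$ cannot replace $n_2$ for non-convex tasks.

**Theorem 3 (What a Learning Curve Implies).** Let $n$ be the learning curve of any binary task with $n_0=n(1/3)<\infty$. Put $G(m)=m^2n(1/(3m))$. The following hold for $m\ge1$.

1. The task satisfies $n_0+m\lesssim N^*(m,1/3)\lesssim G(m)$.
2. Some two-point task has learning curve $\asymp n$ and satisfies $N^*(m,1/3)\asymp G(m)$.
3. Let $F(m)\ge n_0+m$ be nondecreasing, with $F(m)/m$ nonincreasing. Some binary task with finitely many distributions has learning curve $\asymp n$ and satisfies $N^*(m,1/3)\asymp\min\{F(m),G(m)\}$.

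The proofs of Theorems 1–3 are in Appendices F–H. They rest on the lemmas of Sections 5 and 7.

## 5 A View from Distribution Discrimination

Theorems 1 and 2 of [1] bound clean and poisoned discrimination in one direction each, using total variation. Matching bounds require a distance that depends on the scale $\gamma$. For $0<\gamma\le1$, set
$$J_\gamma(P,Q)=\max_{|f|\le\gamma}\Big\{\mathbb E_P\big[f-\tfrac12f^2\big]-\mathbb E_Q\big[f+\tfrac12f^2\big]\Big\}.\tag{1}$$
Maximizing pointwise, with $z=(p-q)/(p+q)$, gives
$$J_\gamma(P,Q)=\int(p+q)\,\phi_\gamma(z),\qquad \phi_\gamma(z)=\begin{cases}z^2/2,&|z|\le\gamma,\\ \gamma|z|-\gamma^2/2,&|z|>\gamma.\end{cases}\tag{2}$$
Consequently,
$$2\gamma\,\mathrm{TV}-\gamma^2\le J_\gamma\le2\gamma\,\mathrm{TV},\qquad H^2/2\le J_1\le H^2.\tag{3}$$
Also, $J_\gamma$ is nondecreasing in $\gamma$ and $J_\gamma/\gamma$ is nonincreasing. Changing $\gamma$ by a constant factor therefore changes $J_\gamma$ by at most that factor.

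We write $J_\gamma(\mathcal A,\mathcal B)$ for the infimum over $\mathcal A\times\mathcal B$. For a task, $J_\gamma^*$ is the infimum over pairs with different labels.

**Lemma 1 (Splitting).** Let $\gamma\le1/3$ and $J=J_\gamma(P,Q)$.

1. Some distribution $R$ satisfies $\mathrm{TV}(P,R)\le2J/\gamma$ and $H^2(R,Q)\le8J$. Hence
$$\mathrm{TV}(P^s,Q^s)\le 2sJ/\gamma+\sqrt{8sJ}.\tag{4}$$
2. Suppose $\gamma=\gamma(m,\ell)$ and $\mathrm{TV}(P,Q)\le1/2$. Some $R$ satisfies $\mathrm{TV}(P,R)\le12mJ/\ell$ and $H^2(R,Q)\le\min\{12J,4/3\}$, with $R=P$ when $m<\ell$.

For composite tasks, the difficulty is to build one weak learner whose small bias has the correct sign under *every* plausible distribution. Taking the sign of a sum need not work, because skewness can outweigh a small mean. We stop the sum at a fixed boundary instead, and Wald's identity then preserves the sign of the mean exactly.

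**Lemma 2 (Weak Learners by Stopping).** Let $\gamma\le1/3$, $\lambda>0$ and $\xi:\Omega^r\to[-1,1]$. Write $\mu=\mathbb E\xi$ for distributions in $\mathcal A$ and $\mu=-\mathbb E\xi$ for those in $\mathcal B$. If all of them satisfy $\mu\ge\lambda$ and $\operatorname{Var}\xi\le\mu/\gamma$, then
$$n(\gamma;\mathcal A,\mathcal B)\le37r\gamma/\lambda.$$

**Lemma 3 (Clean Learning of Convex Sets).** For convex $\mathcal A,\mathcal B$ and $\gamma\le1/3$,
$$\frac{\gamma^2}{16\,J_\gamma(\mathcal A,\mathcal B)}\le n(\gamma;\mathcal A,\mathcal B)\le\frac{148\,\gamma^2}{J_\gamma(\mathcal A,\mathcal B)}.$$

**Lemma 4 (Poisoned Learning of Any Task).** Let $\gamma=\gamma(m,L)$ and suppose $NJ^*_\gamma\le10^{-5}L$. Every learner errs with probability greater than $\delta$ for some plausible distribution and some attack of size $m$. The attack can use removals only, or insertions only.

The proofs are in Appendices A–D. These results also identify the best constant in the original conjecture.

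**Corollary 1.** In a convex binary task, let $\tau$ be the infimum of $\mathrm{TV}$ between the label classes, and let $n_0=n(1/3)<\infty$. Then
$$\sup_{m\ge1}\frac{m\,n_0}{N^*(m,1/3)}\asymp n_0\tau.$$
That is, the conjectured bound $m=O(N/n_0)$ holds exactly when $n_0=O(1/\tau)$.

Indeed, Theorem 1 and Lemma 3 give $m/N^*(m,1/3)\asymp J^*_\gamma/\gamma$ at $\gamma=1/(3m)$. By (3), this ratio increases to $2\tau$.

## 6 The Lethal Dose in Isotropic Gaussian Classification

The Gaussian task of [1] is not convex, but weak learners are optimal for it too, with no dependence on the dimension.

**Definition 2 (Isotropic Gaussian Classification with Margin).** Let $k\ge2$, $d\ge1$ and $0<\Delta\le1$. Labels are uniform on $[k]$, and class $j$ has inputs $\mathcal N(\mu_j,I_d)$ with unknown center $\mu_j$. The set $\mathcal P_y$ contains the distributions for which
$$\|\mu_y-x_0\|\ge\sqrt d/4,\qquad \|\mu_j-x_0\|\ge\|\mu_y-x_0\|+\Delta\quad(j\ne y).$$

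The first condition describes typical test points. If $x_0$ is drawn from the model, Anderson's inequality bounds its failure probability by $k\Pr[\chi^2_d\le d/16]\le k2^{-d}$.

**Theorem 4.** For this task,
$$N^*(m,\delta)\asymp \frac{k\log(k/\delta)}{\Delta^2}+\frac{km}{\Delta}.$$
The upper bound is attained by running DPA between every two labels, with a base learner that uses $2k$ samples.

Lemmas 6 and 7 of [1], whose margin parameter agrees with ours up to constants, show that $\Omega(k/\Delta)$ clean samples are necessary and that $O(N\Delta/k)$ poisoned samples are lethal. In the setting of Definition 2, the clean sample complexity is $\Theta(k\log k/\Delta^2)$. Once $N$ exceeds a constant multiple of it, $\Theta(N\Delta/k)$ poisoned samples can be tolerated. The proof is in Appendix I.

## 7 Practical Implications

### 7.1 Optimality of DPA

**Deep Partition Aggregation [2]:** We use random partitions in place of a hash, so that repeated samples can enter different partitions. Fix an $s$-sample base learner and a number $K$.

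Each sample receives an independent uniform tag in $[K]\times[0,1]$. The first coordinate selects its partition, and the second orders the samples within it. A partition with at least $s$ samples runs the base learner on its first $s$, using its own random seed. Other partitions abstain. The prediction is the majority vote.

**Lemma 5 (DPA with a Weak Learner).** Suppose the base learner has advantage $a>0$ between arbitrary sets $\mathcal A,\mathcal B$. If
$$K=\left\lceil\frac{8m}a+\frac{16\log(2/\delta)}{a^2}\right\rceil,\qquad N\ge8sK,$$
then, with probability at least $1-\delta$, DPA is correct under all attacks of size $m$ simultaneously. In particular, a universal multiple of $L\,n(\gamma;\mathcal A,\mathcal B)/\gamma^2$ samples suffices, where $\gamma=\gamma(m,L)$.

The proof is in Appendix E.

### 7.2 Weaker Learners for Stronger Defenses

The law gives a rule for choosing a base learner against $m$ poisoned samples: maximize the **advantage per sample** $a/s$, subject to $a\gtrsim1/m$. For convex binary tasks this rule is optimal up to constants. Insisting on accurate base learners can be costly. In Gaussian classification it requires $\Omega(mk\log k/\Delta^2)$ samples, whereas $O(mk/\Delta)$ suffice for large $m$.

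## 8 Conclusion

For convex binary tasks, the clean learning curve determines the cost of tolerating poison up to universal constants, and DPA is optimal. For arbitrary tasks, the pairwise curve determines that cost up to a sharp covering term. The general results are statistical and do not bound the time needed to find the best base learner. The Gaussian defense is explicit and runs in polynomial time.

## A Proof of Lemma 1

**Part 1.** Let $B=\{|z|\le\gamma\}$ and $u=p\mathbf 1_B+q\mathbf 1_{B^c}$. Since $p\ge q/2$ on $B$, we have $\int u>0$. Let $R$ have density $r=u/\int u$. By (2),
$$\|u-p\|_1=\int_{B^c}|p-q|\le\frac{2J}\gamma,\qquad \|\sqrt u-\sqrt q\|_2^2\le\int_B\frac{(p-q)^2}{p+q}\le2J.$$
Normalizing at most doubles either distance, because
$$\|r-u\|_1=\big|1-\|u\|_1\big|\le\|u-p\|_1,\qquad \|\sqrt r-\sqrt u\|_2=\big|1-\|\sqrt u\|_2\big|\le\|\sqrt u-\sqrt q\|_2.$$
This gives both bounds on $R$. Inequality (4) follows from the triangle inequality through $R^s$.

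**Part 2.** If $m\ge\ell$, then $\ell/(6m)\le\gamma\le1/6$, and $J\le\gamma\le1/6$ by (3). The distribution from Part 1 works.

If $m<\ell$, then $\gamma>1/6$, and we take $R=P$. We have $H^2(P,Q)\le2J_1\le2J/\gamma\le12J$ and $H^2(P,Q)\le2\,\mathrm{TV}(P,Q)\le1$. ∎

## B Proof of Lemma 2

If $\lambda\ge\gamma$, the learner $\xi$ itself gives $n(\gamma)\le r\gamma/\lambda$. Otherwise, put $t=\lceil36\gamma/\lambda\rceil\le37\gamma/\lambda$.

Evaluate $\xi$ on $t$ independent blocks of $r$ samples, and let $S_i$ be the partial sums. Let $T$ be the first $i$ with $|S_i|\ge8$, or $t$ if there is none. Then $|S_T|\le9$, so $v=S_T/9$ defines an $rt$-sample learner.

Fix a distribution in $\mathcal A$. For one in $\mathcal B$, replace $\xi$ by $-\xi$. Wald's two identities for the bounded stopping time $T$ give
$$x:=\mathbb ES_T=\mu\,\mathbb ET,\qquad \mathbb E(S_T-\mu T)^2=\operatorname{Var}(\xi)\,\mathbb ET\le x/\gamma.$$
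Suppose $x<9\gamma$. Then
$$\mathbb E|S_T|\le x+\sqrt{x/\gamma}<6,$$
so $\Pr[|S_T|\ge8]\le3/4$. Hence $\Pr[T=t]\ge1/4$, and $x\ge\lambda t/4\ge9\gamma$, a contradiction. Therefore $v$ has advantage $\gamma$. ∎

## C Proof of Lemma 3

**Lower bound.** Suppose an $s$-sample learner has advantage $a\ge\gamma$. For any $P\in\mathcal A$ and $Q\in\mathcal B$, we have $a\le\mathrm{TV}(P^s,Q^s)$. Put $x=sJ_\gamma(P,Q)/(a\gamma)$. Dividing (4) by $a$ gives
$$1\le2x+\sqrt{8x\gamma/a}\le2x+\sqrt{8x}.$$
Thus $x\ge1/16$, which says that $s\gamma/a\ge\gamma^2/(16J_\gamma(P,Q))$. Optimize over the learner and the pair.

**Upper bound.** Let $J=J_\gamma(\mathcal A,\mathcal B)$, which we may assume positive. We use Sion's theorem [18] in the following form: maximum and infimum can be exchanged for a function that is concave and upper semicontinuous on a compact convex set in the maximizing variable, and convex and continuous on a convex set in the other.

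The set $\{|f|\le\gamma\}$ is weak-* compact in $L^\infty$. The objective in (1) is affine and $L^1$-continuous in $(p,q)$. It is concave and weak-* upper semicontinuous in $f$, since
$$\tfrac12\int(p+q)f^2=\sup_{g\in L^\infty}\int(p+q)\big(fg-\tfrac12g^2\big).$$
Hence a single $f$ with $|f|\le\gamma$ satisfies $\alpha-\beta\ge J$, where
$$\alpha=\inf_{P\in\mathcal A}\mathbb E_P\big[f-\tfrac12f^2\big],\qquad\beta=\sup_{Q\in\mathcal B}\mathbb E_Q\big[f+\tfrac12f^2\big].$$
Put $b=(\alpha+\beta)/2$. Since $-\gamma\le\beta\le\alpha\le\gamma$, the function $\xi=(f-b)/(2\gamma)$ takes values in $[-1,1]$. For all $P\in\mathcal A$ and $Q\in\mathcal B$,
$$\mathbb E_Pf-b\ge\tfrac12J+\tfrac12\mathbb E_Pf^2,\qquad b-\mathbb E_Qf\ge\tfrac12J+\tfrac12\mathbb E_Qf^2.$$
In the notation of Lemma 2, it follows that $\mu\ge J/(4\gamma)$ and $\operatorname{Var}\xi\le\mathbb Ef^2/(4\gamma^2)\le\mu/\gamma$. Apply that lemma with $r=1$ and $\lambda=J/(4\gamma)$. ∎

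## D Proof of Lemma 4

**Choosing a pair.** Put $c=10^{-4}$. Choose $P,Q$ with different labels and $NJ_\gamma(P,Q)\le cL/2$. If $\mathrm{TV}(P,Q)>1/2$, then (3) gives $J_\gamma(P,Q)\ge2\gamma/3$. In that case, switch to a pair with different labels and $\mathrm{TV}\le1/2$, for which $J_\gamma\le\gamma$. Either way, we obtain a pair with $\mathrm{TV}(P,Q)\le1/2$ and $NJ\le cL$, where $J=J_\gamma(P,Q)$.

Take $R$ from Lemma 1(2) with $\ell=L$.

**Coupling $R^N$ with $Q^N$.** Since $1-x\ge e^{-2x}$ on $[0,2/3]$,
$$\big(1-H^2(R,Q)/2\big)^{2N}\ge e^{-24NJ}\ge\delta^{24c}.$$
If $\delta\le1/25$, then $\delta^{24c}\ge\sqrt\delta\ge5\delta$. If $\delta\ge1/25$, then $\delta^{24c}\ge35/36$. In both cases $\delta^{24c}\ge1-(1-5\delta/2)^2$, because $\delta\le1/3$.

Therefore $\mathrm{TV}(R^N,Q^N)\le1-5\delta/2$. The two sequences can be coupled to coincide with probability at least $5\delta/2$.

**Coupling $P^N$ with $R^N$.** Couple the coordinates independently and optimally. If $m<L$, they all agree. If $m\ge L$, the number of disagreements is binomial with mean at most $12cm$. It exceeds $m$ with probability at most
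$$\left(\frac{12ecm}{m+1}\right)^{m+1}\le e^{-(m+1)}\le\delta/e.$$

**The attack.** Glue the two couplings. This gives sequences $D\sim P^N$ and $D'\sim Q^N$ that differ in at most $m$ coordinates on an event $E$ with $\Pr[E]\ge(5/2-1/e)\delta>2\delta$. Let $W$ be the multiset of entries in the coordinates where they agree.

Under $P$, the adversary orders the data at random, draws $D'$ from its conditional law given $D$, and outputs $W$ if $E$ occurs. Otherwise it does nothing. The adversary under $Q$ acts symmetrically. Both attacks remove at most $m$ samples.

On $E$ the learner receives the same input under two different correct labels. Its two error probabilities therefore sum to at least $\Pr[E]>2\delta$.

For insertions only, let $W$ also contain both entries of every coordinate where the sequences disagree. ∎

## E Proof of Lemma 5

We may assign tags to the clean samples first, let surviving samples keep their tags, and allow arbitrary tags on inserted samples. Each edit affects one partition and changes the vote total by at most $2$. It suffices to show that the clean margin exceeds $2m$.

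Let $j=\lceil K/2\rceil$. The number of samples in a fixed set of $j$ partitions is binomial with mean at least $8sj$. By Chernoff's bound, it is below $sj$ with probability at most $e^{-3sj}$. By a union bound, fewer than $K/2$ partitions vote with probability at most $2^Ke^{-3K/2}\le e^{-Ka^2/16}$.

Condition on tags for which $K'\ge K/2$ partitions vote. Their votes are independent, with mean at least $a$ in the correct direction. By Hoeffding's inequality, the margin exceeds $K'a/2\ge2m$ except with probability $e^{-K'a^2/8}\le e^{-Ka^2/16}$. The total failure probability is at most $2e^{-Ka^2/16}\le\delta$.

For the last assertion, choose a learner with $a\ge\gamma$ and $s\gamma/a\le2n(\gamma;\mathcal A,\mathcal B)$. Since $m\le L/\gamma$,
$$8sK\lesssim\frac sa\Big(m+\frac L\gamma\Big)\lesssim\frac{L\,n(\gamma;\mathcal A,\mathcal B)}{\gamma^2}.\qquad∎$$

## F Proof of Theorem 1

Lemma 5 gives the upper bound. Lemma 4 gives $N^*(m,\delta)\gtrsim L/J_\gamma^*$, and Lemma 3 gives $1/J^*_\gamma\asymp n(\gamma)/\gamma^2$.

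For $\delta=1/3$ and $m\ge1$, we have $\gamma(m,L)\asymp1/(3m)$. The second formula follows because $J^*_\gamma$ changes by only a constant factor between these two scales. ∎

## G Proof of Theorem 2

Lemma 3, applied to singletons, gives $\Lambda(m,\ell)\asymp\ell/J^*_{\gamma(m,\ell)}$. In particular, changing $\ell$ by a constant factor changes $\Lambda$ by at most a constant factor. The lower bound is Lemma 4.

**Upper bound.** Let $\ell=L+\log M$ and $\gamma=\gamma(m,\ell)$. For $|f|\le\gamma$, each of $f\pm f^2/2$ takes values in an interval of length $2\gamma$. By (1), moving both distributions by at most $\varepsilon$ in total variation changes $J_\gamma$ by at most $4\gamma\varepsilon$. Moreover, Lemma 3 gives
$$\frac{J^*_\gamma}{\gamma}\ge3J^*_{1/3}\ge\frac1{48\,n_2(1/3)}\ge8\varepsilon.$$
Hence any two covering sets $\mathcal C,\mathcal C'$ with different labels satisfy $J_\gamma(\mathcal C,\mathcal C')\ge J^*_\gamma/2$.

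For each such unordered pair, run DPA on the whole training set with failure probability $\delta/M$. By Lemmas 3 and 5, $O(\ell/J^*_\gamma)$ samples suffice. Output the label of a set that wins all of its comparisons, if there is one.

Fix a correctly labeled set containing the true distribution. With probability at least $1-\delta$, it wins all of its comparisons under every attack. Every set with a wrong label then loses a comparison, so the output is correct.

**Sharpness.** Let $U,V$ be the given two-point task. For $y\in[k]$, define $P_y$ as the law of $(S,X)$, where $S$ is a uniform subset of $[k]$, and $X\sim U$ if $y\in S$ and $X\sim V$ otherwise. Put $\mathcal P_y=\{P_y\}$. Then $M\le k$ and $J_\gamma(P_y,P_{y'})=J_\gamma(U,V)/2$ for $y\ne y'$. Thus $n_2$ is preserved up to constants.

If $k<16$ or $\log k\le L$, the two bounds already match. Otherwise, let $\ell=\log k$, $\gamma=\gamma(m,\ell)$ and $J=J_\gamma(U,V)$, and suppose $NJ\le\ell/200$. Take $R$ from Lemma 1(2) for $U,V$.

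Under $P_y$, use an optimal coupling to turn each $X\sim U$ into a sample from $R$. This makes at most $24NmJ/\ell\le0.12m$ edits in expectation. Compare each resulting sample with the reference law in which $S$ is uniform and $X\sim(R+V)/2$ independently. Its KL divergence from this law is at most
$$\int\frac{(r-v)^2}{2(r+v)}\le H^2(R,V)\le12J.$$
For uniform $y$, Fano's inequality bounds the success probability by $(12NJ+\log2)/\log k\le0.31$.

Cancel the attack whenever it exceeds $m$ edits. This adds at most $0.12$ to the success probability, which stays below $2/3$. Hence $N^*(m,\delta)\gtrsim\Lambda(m,\log k)\asymp\Lambda(m,L+\log k)$. ∎

## H Proof of Theorem 3

**Part 1.** The upper bound follows from Lemma 5, using a nearly optimal learner with $a\ge1/(3m)$. A learner with error $1/3$ has advantage $1/3$, so $N^*\ge n_0$. Also $N^*>m$, since otherwise the adversary can remove all the data.

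**Part 2.** Let $a_s$ be the supremum of the advantages of $s$-sample learners, and define
$$\Psi(\gamma)=\sup_{s\ge1}\frac{\min\{\gamma a_s,a_s^2\}}{s}\qquad(\gamma\ge0).$$
We claim that $\Psi(\gamma)\asymp\gamma^2/n(\gamma)$ for $\gamma\le1/3$. Learners with advantage $a\ge\gamma$ contribute exactly $\gamma^2/n(\gamma)$ to this supremum. If an $s$-sample learner $v$ has advantage $0<a<\gamma$, apply Lemma 2 to $\xi=(a/\gamma)v$ with $\lambda=a^2/\gamma$. This gives $a^2/s\le37\gamma^2/n(\gamma)$, proving the claim.

The supremum $u=\sup_sa_s/s\in(0,1]$ is attained because $a_s/s\le1/s$. At a maximizer, $a_s\ge u$. Thus $\Psi(\gamma)\le u\gamma$, with equality on $[0,u]$. Also, $\Psi$ is nondecreasing, is constant on $[1,\infty)$, and has $\Psi(\gamma)/\gamma$ nonincreasing.

Since $\Psi(t)\le(1+t/\gamma)\Psi(\gamma)$, its least concave majorant $\bar\Psi$ satisfies $\Psi\le\bar\Psi\le2\Psi$. The majorant equals $u\gamma$ on $[0,u]$ and is constant on $[1,\infty)$. Therefore
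$$\bar\Psi(\gamma)=\int\min\{\gamma,t\}\,\nu(dt),$$
where $\nu=-\bar\Psi''$ has mass $u$ and is supported on $[u,1]$.

The measure $\nu(dt)/(4t)$ has mass at most $1/4$. Complete it to a probability measure $w$ by adding an atom at zero. For $b\in\{0,1\}$, let $U_b$ be the law of $(t,\sigma)$, where $t\sim w$ and $\sigma$ is a random sign with mean $(-1)^bt$. Then $\mathrm{TV}(U_0,U_1)\le1/4$, and by (2),
$$J_\gamma(U_0,U_1)=2\int\phi_\gamma(t)\,w(dt)\asymp\bar\Psi(\gamma)\asymp\frac{\gamma^2}{n(\gamma)}.\tag{5}$$
Lemma 3 and Theorem 1 complete Part 2.

**Part 3: construction.** Set $m_0=1$. Let $m_{j+1}$ be the least integer satisfying both
$$F(m_{j+1})\ge2F(m_j),\qquad \frac{F(m_{j+1})}{m_{j+1}}\le\frac{F(m_j)}{2m_j},\tag{6}$$
if there is one. The sequence is finite because $F(m)/m\ge1$. Put $h_j=m_j/(8F(m_j))$. These numbers are at most $1/8$ and at least double at each step, so $\sum_jh_j\le1/4$.

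Fix a prime $q\ge100\max_jm_j$. A distribution with label $b$ is specified by polynomials $g_j$ over $\mathbb F_q$, where $g_j$ has degree at most $m_j$ and its coefficient of $x^{m_j}$ is $b$. With probability $h_j$, a sample has *type $j$* and equals $(j,x,g_j(x))$ for uniform $x\in\mathbb F_q$. With the remaining probability, it is drawn from $U_b$.

For lower bounds, choose the other coefficients independently and uniformly. Then any collection containing at most $m_j$ samples of each type $j$, and no samples from $U_b$, has a law independent of $b$.

**The learning curve.** Replacing every typed sample by a fixed symbol leaves a two-point task with divergence at least $\frac34J_\gamma(U_0,U_1)$. By (5) and Lemma 3, the new curve is $\lesssim n(\gamma)$.

Conversely, among $s$ samples, some type $j$ occurs more than $m_j$ times with probability at most $\sum_jsh_j/m_j\le s/(4n_0)$. Every advantage $a\ge\gamma$ therefore satisfies
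$$a\le\mathrm{TV}(U_0^s,U_1^s)+s/(4n_0).$$
If the second term is at least $a/2$, then $s\gamma/a\ge2\gamma n_0\ge\frac23n(\gamma)$. Otherwise, (4) gives $1\le4x+2\sqrt{8x}$ for $x=sJ_\gamma(U_0,U_1)/(a\gamma)$. Then $x\ge1/64$, and (5) again gives $s\gamma/a\gtrsim n(\gamma)$.

**The defense.** Part 1 gives $N^*(m,1/3)\lesssim G(m)$. To obtain the bound $F(m)$, we first find an index $i$ with
$$(m+m_i)/h_i\le64F(m).$$
Let $j$ be the last index with $m_j\le m$. If $F(m)/m>F(m_j)/(2m_j)$, take $i=j$.

Otherwise, the second condition in (6) holds at all integers from $m$ onward. Since $F$ is unbounded, $m_{j+1}$ exists, and it exceeds $m$. Minimality gives $F(m_{j+1})\le2F(m_{j+1}-1)<4F(m_j)\le4F(m)$, so $i=j+1$ works.

With $O(F(m))$ samples, the number $T$ of type-$i$ samples is at least $8(m+m_i)$ with probability at least $0.9$. Condition on such a $T$. If some $m_i$ values of $x$ carry more than $T/2$ samples, then Cauchy–Schwarz gives at least
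$$T^2/(4m_i)-T\ge T^2/(8m_i)$$
ordered pairs of distinct samples sharing an $x$. The expected number of these pairs is at most $T^2/q$, so this has probability at most $0.08$.

Outside this event, $g_i$ agrees with all $T$ samples, while any other polynomial of degree at most $m_i$ agrees with at most $T/2$. An edit changes this difference by at most one, and $T/2>m$. The polynomial with the most agreements after the attack is therefore $g_i$, which reveals $b$.

**The attack.** Suppose $N\le c\min\{F(m),G(m)\}$ for a small universal constant $c$. Put $\gamma=1/(3m)$ and $J=J_\gamma(U_0,U_1)\asymp1/G(m)$. Take $R$ from Lemma 1(1) for $U_0,U_1$.

Remove every sample whose type $j$ has $m_j\le m$. If $b=0$, also turn each sample from $U_0$ into a sample from $R$ by an optimal coupling. The expected number of edits is at most
$$\frac{Nm}{4F(m)}+\frac{4NJ}\gamma\lesssim cm.$$
Some remaining type $j$ occurs more than $m_j$ times with probability at most $\sum_{m_j>m}Nh_j/m_j\le N/(4F(m))\le c/4$.

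After averaging over the polynomials, the poisoned laws for the two labels are thus within total variation $c/4+\sqrt{8NJ}$. Canceling attacks that exceed $m$ edits adds $O(c)$. For small enough $c$, the total is below $1/3$, so every learner has error above $1/3$ on some distribution. ∎

## I Proof of Theorem 4

Translate so that $x_0=0$.

**The base learner.** Fix two labels $y,y'$. Among $2k$ samples, both labels occur with probability at least $1-2e^{-2}>1/2$. If they do, let $A$ and $B$ be the norms of the first inputs labeled $y$ and $y'$, and set $v=\tanh(B-A)$. Otherwise set $v=0$.

Write $r=\|\mu_y\|$, $r'=\|\mu_{y'}\|$ and $g(r,r')=\mathbb E\tanh(B-A)$. By symmetry, $g(r,r)=0$. By rotation invariance, we can write
$$B^2=W^2+Z_2^2+\dots+Z_d^2,\qquad W=r'+Z_1,$$
with $Z$ standard Gaussian and independent of $A$. Given $|W|$, the sign of $W$ has mean $\tanh(r'|W|)$. The integrand defining $g$ is $1$-Lipschitz in $r'$, so we may differentiate under the expectation:
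$$\partial_{r'}g=\mathbb E\Big[\operatorname{sech}^2(B-A)\frac WB\Big]=\mathbb E\Big[\operatorname{sech}^2(B-A)\tanh(r'|W|)\frac{|W|}B\Big].\tag{7}$$
The last integrand is nonnegative, so $g$ is nondecreasing in $r'$.

Suppose $\sqrt d/4\le r\le r'\le r+1$. The Gaussian Poincaré inequality gives $\operatorname{Var}A\le1$ and $\operatorname{Var}B\le1$. Since $|\mathbb EB-\mathbb EA|\le1$, we get $\mathbb E(B-A)^2\le3$. By Markov's inequality, the events
$$Z_1\ge0,\qquad Z_2^2+\dots+Z_d^2\le8d,\qquad|B-A|\le5$$
hold together with probability at least $1/2-1/8-3/25>1/4$. On their intersection, $|W|\ge\sqrt d/4$, so $B\le12|W|$ and $r'|W|\ge1/16$. Hence (7) is at least
$$c_0=\operatorname{sech}^2(5)\tanh(1/16)/48.$$
Integrating and using monotonicity, $g(r,r')\ge c_0\Delta$ whenever $r\ge\sqrt d/4$ and $r'\ge r+\Delta$. By antisymmetry, $v$ has advantage $c_0\Delta/2$ between $\mathcal P_y$ and $\mathcal P_{y'}$.

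**Upper bound.** Apply Lemma 5 to every pair of labels, with $s=2k$ and failure probability $\delta/k$. Output the label that wins all of its comparisons, if there is one. A union bound over the $k-1$ comparisons involving the true label gives the stated sample size.

**Lower bound.** Let $P_y$ have center $\sqrt d\,e_1$ for class $y$ and $(\sqrt d+\Delta)e_1$ for all other classes. For $y\ne y'$,
$$\mathrm{TV}(P_y,P_{y'})\le\Delta/k\le1/2,\qquad\mathrm{KL}(P_y\|P_{y'})=\Delta^2/k.$$
By (3), $J^*_\gamma\le\min\{2\gamma\Delta/k,\Delta^2/k\}$. Since $L/\gamma(m,L)\ge3m$, Lemma 4 gives
$$N^*(m,\delta)\gtrsim\frac{km}\Delta+\frac{kL}{\Delta^2}.$$
This suffices for $k<16$.

For $k\ge16$, compare each $P_y$ with the distribution whose centers all equal $(\sqrt d+\Delta)e_1$. The KL divergence is $\Delta^2/(2k)$. Even without an attack, Fano's inequality shows that success probability $2/3$ requires
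$$\frac{N\Delta^2}{2k}+\log2\ge\frac23\log k.$$
Thus $N\gtrsim k\log k/\Delta^2$, which completes the proof. ∎
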